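\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\T}{\top}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\Jl}{J^{\mathrm{lqg}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Res}{Res}

\title{\LARGE\textbf{Near-Optimal Event-Based Control With Sparse Actuation:\\ A Closed-Loop Rollout Approach}}
\author{Claude}
\date{Autonomous unpublished manuscript}

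\begin{document}
\maketitle

\begin{abstract}
This paper studies average-cost linear quadratic Gaussian control with a fixed price for each actuation.
The existing rollout method for this problem enumerates $2^h$ actuation patterns over a horizon $h$, and its guarantees are relative to periodic control.
We construct a rollout policy with a guarantee relative to the optimum over all causal policies.
For stabilizable and detectable plants with positive-definite noise covariances, its cost exceeds the optimum by $O(1/h)$.
If the output matrix has full column rank, the excess decays exponentially in $h$.
For a fixed problem with rational data, the policy is designed and evaluated in time polynomial in $h$, with a degree that depends on the dimensions.
Under the rank condition and for a nonzero regulator gain, we also prove that the existing method stays a fixed distance above the optimum for all $h\ge2$.
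A scalar example makes this distance explicit.
\end{abstract}

\section{Introduction}

This paper is concerned with how closely a computable controller can approach the best trade-off between regulation and actuator use.
Inputs that vanish most of the time save energy and communication \cite{nagahara}.
A direct way to obtain them is to add a price for each actuation to a linear quadratic Gaussian (LQG) cost.
The resulting problem is nonconvex, its stage cost is discontinuous, and its state and input spaces are unbounded.

Earlier work has approached intermittent actuation in several ways.
Finite-horizon problems with few control actions are treated in \cite{imer,gao}, and threshold rules are analyzed in \cite{cogill,demirel}.
Another line of work uses rollout, that is, lookahead optimization on top of a base policy \cite{bertsekas}.
Antunes and Heemels \cite{antunes} used it to improve on periodic control under a transmission rate constraint.

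The closest results are those of Nishida and Okano.
Their algorithm \cite{no1} selects one of $2^h$ actuation patterns every $h$ steps, and \cite[Th.~1]{no1} bounds its average cost by
\begin{equation}\label{eq:old}
J(\mu^{\mathrm{ro}})\le J(\mu^{\mathrm{per}})+1/h,
\end{equation}
where $\mu^{\mathrm{per}}$ is the periodic base policy.
That theorem assumes an output matrix of full column rank, a positive-definite state weight, a stationary Kalman filter, and a nonresonant period.
Their subsequent paper \cite{no2} removes the term $1/h$ and the rank condition, and proves strict improvement under additional conditions.
In both papers the benchmark is periodic control, which leaves open the distance to the optimal cost $J^\star$.

We take $J^\star$ as the benchmark.
In our rollout policy $\mu^h$, every triggering decision in the lookahead may depend on the measurements available at that time.
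Under stabilizability and detectability we prove $J(\mu^h)\le J^\star+c/h$.
If the rank condition of \cite{no1} also holds, then
\begin{equation*}
J(\mu^h)\le J^\star+c\gamma^h,\qquad \gamma<1,
\end{equation*}
without the other three assumptions behind \eqref{eq:old}.
For fixed rational data, the computation is polynomial in $h$.
A change of algorithm is necessary: under the rank condition and for a nonzero regulator gain, $J(\mu^{\mathrm{ro}})-J^\star$ is bounded away from zero over all periods and all $h\ge2$.

The main step is a bound on the lookahead value functions and their minimizers that is uniform in the horizon (Lemma~\ref{lem:lip}).
It combines the stability of the regulator with that of the Kalman filter, and it reduces the problem to one with stable dynamics and bounded actions.
Known techniques then become available.
Rolling-horizon policies for Markov decision processes are studied under ergodicity hypotheses in \cite{hll,ab}.
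We use Odoni's bounds on the optimal average cost \cite{odoni} and the contraction argument of Hairer and Mattingly \cite{hm}, which has been applied to control in \cite{shen,anugu}.
Replacing a Gaussian kernel by its Taylor polynomial follows the computation of invariant measures in \cite{bgr}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:alg} constructs the algorithm.
Section~\ref{sec:results} gives the guarantees, Section~\ref{sec:example} works out an example, and Section~\ref{sec:concl} concludes.
The proofs are in the Appendix.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\im$ for the range of a matrix, and $\Ind\{\cdot\}$ for an indicator.
The Gaussian law with mean $m$ and covariance $\Omega$ is $\mathcal N(m,\Omega)$.
The letter $c$ denotes a positive constant that depends only on the problem data and may change between occurrences.
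In particular, it never depends on $h$.

\section{Problem Formulation}\label{sec:problem}

As in \cite{no1}, the plant is
\begin{equation*}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation*}
with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$, and $y_k\in\R^{n_y}$.
The vectors $x_0\sim\mathcal N(\bar x_0,\Omega_{x_0})$, $w_k\sim\mathcal N(0,\Omega_w)$, and $v_k\sim\mathcal N(0,\Omega_v)$ are mutually independent.
The information $\Iset_k$ consists of $y_0,\dots,y_k$ and all earlier decisions.
A policy $\mu$ chooses $u_k$ and $\delta_k\in\{0,1\}$ as measurable functions of $\Iset_k$, subject to $u_k=0$ whenever $\delta_k=0$.
Its cost is
\begin{equation}\label{eq:J}
J(\mu)=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E\big[x_k^\T Qx_k+u_k^\T Ru_k+\theta\delta_k\big],
\end{equation}
and $J^\star\coloneqq\inf_\mu J(\mu)$.

The following \emph{standing assumptions} hold throughout: $\theta>0$; $Q,\Omega_{x_0}\succeq0$; $R,\Omega_w,\Omega_v\succ0$; $(A,B)$ is stabilizable; and $(A,C)$ and $(A,Q^{1/2})$ are detectable.

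We recall standard properties of the Kalman estimate $\hat x_k$ \cite{bertsekas,am}.
Under every policy, $x_k-\hat x_k\sim\mathcal N(0,\Sigma_k)$ is independent of $\Iset_k$, and
\begin{equation}\label{eq:filter}
\hat x_{k+1}=z_k+\omega_k,\qquad z_k\coloneqq A\hat x_k+Bu_k,
\end{equation}
where $\omega_k\sim\mathcal N(0,\Omega_k)$ is also independent of $\Iset_k$.
The covariances do not depend on the policy, and $\Sigma_k\to\Sigma$, $\Omega_k\to\Omega$.
If $\tilde\Sigma\succ0$ is the limiting prediction error covariance, then
\begin{align*}
G&=\tilde\Sigma C^\T(C\tilde\Sigma C^\T+\Omega_v)^{-1},\\
\Omega&=G(C\tilde\Sigma C^\T+\Omega_v)G^\T,
\end{align*}
where $G$ is the steady-state gain.
Thus $\im\Omega=\im G$.
The matrix $K_f\coloneqq A(I-GC)$ is Schur stable.

\section{Proposed Closed-Loop Rollout Algorithm}\label{sec:alg}

We first describe the base policy, then define the lookahead problem, and finally turn it into a finite computation.

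\subsection{The Base Policy and Its Cost}

Let $P\succeq0$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,Q,R)$, and put
\begin{equation*}
\Lambda=R+B^\T PB,\quad F=-\Lambda^{-1}B^\T PA,\quad K=A+BF.
\end{equation*}
Since $K$ is Schur stable, a rational change of state coordinates gives $\|K\|\le\kappa$ for some $\kappa\in(0,1)$.
We work in these coordinates.

The base policy is $u_k=F\hat x_k$, $\delta_k=1$.
Its cost is $\Jl+\theta$, where
\begin{equation*}
\Jl\coloneqq\tr(P\Omega_w)+\tr(F^\T\Lambda F\Sigma).
\end{equation*}
Completing the square (Lemma~\ref{lem:cost}) expresses the excess over $\Jl$ through the stage cost
\begin{equation*}
q(x,u)\coloneqq(u-Fx)^\T\Lambda(u-Fx)+\theta\,\Ind\{u\neq0\}.
\end{equation*}
In this representation, the terminal cost $x^\T Px$ of the base policy becomes zero.

\subsection{Closed-Loop Lookahead}

Let $\Sop f(z)\coloneqq\E f(z+\omega)$ with $\omega\sim\mathcal N(0,\Omega)$.
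Starting from $V_0=0$, define $U_j\coloneqq\Sop V_j$ and
\begin{equation}\label{eq:vi}
V_{j+1}(x)\coloneqq\min_{u\in\R^{n_u}}\big[q(x,u)+U_j(Ax+Bu)\big].
\end{equation}
The choice $u=Fx$ shows that $0\le V_j,U_j\le j\theta$.
The next lemma gives bounds that do not grow with $j$, even if $A$ is unstable and $\Omega$ is singular.

\begin{lemma}\label{lem:lip}
There are $M>0$ and $\bar\nu\in\N$ such that, for all $j$, the functions $V_j$ and $U_j$ are $M$-Lipschitz, the minimum in \eqref{eq:vi} is attained, and every minimizer belongs to
\begin{equation*}
\Uset(x)\coloneqq\{u:\|u-Fx\|\le\bar\nu\}.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

\subsection{Algorithm Design}

Fix $h\in\N$.
We look $2h$ steps ahead and apply the first $h$ feedback laws, with each $U_j$ replaced by a polynomial on a ball.

Set $\sigma=0$ if $\rank C=n_x$, in which case $\Omega\succ0$, and set $\sigma=h^{-2}$ otherwise.
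Let $\phi$ be the density of $\mathcal N(0,\Omega+\sigma^2I)$.
Take $r=\lceil c_r\sqrt h\,\rceil$, where the constant $c_r\in\N$ is so large that $\int_{\|y\|>r}\phi(y)\,dy\le2^{-h}$ for all $h$.
Define
\begin{gather*}
L\coloneqq\big\lceil(\kappa r+\|B\|\bar\nu)/(1-\kappa)\big\rceil,\\
\Zset\coloneqq\{z:\|z\|\le L\},\qquad\Xset\coloneqq\{x:\|x\|\le L+r\}.
\end{gather*}
Because $Ax+Bu=Kx+B(u-Fx)$, we have
\begin{equation}\label{eq:inv}
x\in\Xset,\ u\in\Uset(x)\ \Longrightarrow\ Ax+Bu\in\Zset.
\end{equation}

Let $\phi_D$ be obtained from $\phi$ by replacing the exponential by its Taylor polynomial of degree $D$.
For $s\ge0$, the Taylor remainder of $e^{-s}$ is at most $(es/(D+1))^{D+1}$ in modulus.
On $\|y\|\le2L+r$, the exponent of $\phi(y)$ is $O(h)$ if $\sigma=0$ and $O(h^5)$ otherwise.
Hence we can choose $D=O(h)$, respectively $D=O(h^5)$, such that
\begin{equation}\label{eq:taylor}
\vol(\Xset)\,|\phi_D(y)-\phi(y)|\le2^{-h}\quad\text{for }\|y\|\le2L+r.
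\end{equation}
Below, \emph{truncation} means rounding each coordinate toward zero to $h$ binary places.

\paragraph*{Algorithm 1}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Offline, set $\tilde U_0=0$. For $j=0,\dots,2h-1$, define on $\Xset$
\begin{equation}\label{eq:avi}
\tilde V_{j+1}(x)\coloneqq\min_{u\in\Uset(x)}\big[q(x,u)+\tilde U_j(Ax+Bu)\big].
\end{equation}
Obtain $\tilde U_{j+1}$ by approximating the coefficients of the polynomial
\begin{equation}\label{eq:poly}
z\mapsto\int_\Xset\tilde V_{j+1}(x)\,\phi_D(x-z)\,dx
\end{equation}
by dyadic rationals, with total error at most $2^{-h}$ on $\Zset$.
\item At time $k=\ell h+s$ with $0\le s<h$, put $j=2h-1-s$ and let $\check x_k$ be the truncation of $\hat x_k$.
If $\check x_k\in\Xset$, let $u_k$ be the truncation of the lexicographically smallest minimizer in \eqref{eq:avi} at $x=\check x_k$.
Otherwise, let $u_k=F\hat x_k$.
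\item Apply $u_k$ with $\delta_k=\Ind\{u_k\ne0\}$, and return to (ii).
\end{enumerate}
We denote the resulting policy by $\mu^h$.

\section{Performance and Stability Guarantees}\label{sec:results}

This section compares $\mu^h$ with the optimum and with the method of \cite{no1,no2}, and bounds its computational cost.
Some of the statements use the following condition, which is Assumption~2(i) of \cite{no1}.

\begin{assumption}\label{as:rank}
$\rank C=n_x$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under the standing assumptions, the following statements hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item There is $c>0$ such that
\begin{equation*}
J(\mu^h)\le J^\star+c/h,\qquad\forall h\in\N.
\end{equation*}
\item If Assumption~\ref{as:rank} also holds, there are $c>0$ and $\gamma\in(0,1)$ such that
\begin{equation*}
J(\mu^h)\le J^\star+c\gamma^h,\qquad\forall h\in\N,
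\end{equation*}
and the actuation rate $\frac1N\sum_{k<N}\E\delta_k$ of $\mu^h$ converges.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The hypotheses of \cite[Th.~1]{no1} imply those of part (ii).
Under them, there is thus a constant $m\in\N$ with $J(\mu^{mh})\le J^\star+2^{-h}$ for all $h$.
Compared with \eqref{eq:old}, the periodic cost is replaced by the optimal cost, and $1/h$ by $2^{-h}$.

\begin{remark}
The criterion \eqref{eq:J} is that of \cite{no2} and of the proofs in \cite{no1}.
The problem statement in \cite{no1} takes separate upper limits of the control cost and the actuation rate.
Their sum is at least \eqref{eq:J}, with equality if the rate converges.
Part (ii) therefore holds for that criterion as well.
\end{remark}

The exponential rate comes from the next lemma.
For $\beta>0$ and a bounded Borel function $f$, let
\begin{equation*}
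[f]_\beta\coloneqq\sup_{x,x'}\frac{|f(x)-f(x')|}{2+\beta\|x\|+\beta\|x'\|}.
\end{equation*}
Put $\nu_1\coloneqq\bar\nu+\sqrt{n_u}+\|F\|\sqrt{n_x}$, so that $\mu^h$ always satisfies
\begin{equation}\label{eq:dev}
\|u_k-F\hat x_k\|\le\nu_1.
\end{equation}

\begin{lemma}\label{lem:contr}
Under Assumption~\ref{as:rank}, there are $\beta>0$ and $\gamma_0\in(0,1)$ such that
\begin{multline}\label{eq:contr}
|\Sop f(Kx+B\nu)-\Sop f(Kx'+B\nu')|\\
\le\gamma_0[f]_\beta\,(2+\beta\|x\|+\beta\|x'\|)
\end{multline}
for all bounded Borel $f$, all $x,x'$, and all $\|\nu\|,\|\nu'\|\le\nu_1$.
Moreover, $[V_{j+1}-V_j]_\beta\le\theta\gamma_0^j$ for all $j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:contr}.
\end{proof}

We next bound the computational cost.

\begin{theorem}\label{thm:time}
Fix problem data with rational entries.
Then step (i) of Algorithm~1 can be carried out in $h^{O(1)}$ bit operations, and so can the computation of $u_k$ from $\check x_k\in\Xset$ in step (ii).
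The exponent depends only on $n_x$ and $n_u$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

The remaining online work is the test $\check x_k\in\Xset$ and the work of an ordinary LQG controller.
For a fixed rational problem, an $\varepsilon$-optimal policy is therefore obtained in time polynomial in $1/\varepsilon$, and in time polynomial in $\log(1/\varepsilon)$ under Assumption~\ref{as:rank}.

\begin{remark}
The constants in Theorem~\ref{thm:main} may be unfavorable, and for small $h$ we do not claim that $\mu^h$ outperforms $\mu^{\mathrm{ro}}$.
The exponent in Theorem~\ref{thm:time} comes from quantifier elimination and grows quickly with the dimensions.
The theorem describes the dependence on accuracy, and does not assert practical efficiency for large plants.
\end{remark}

The method of \cite{no1,no2} fixes $h$ triggering decisions at a time.
We call a policy \emph{precommitted} if $\delta_k$ is determined by $\Iset_{k-1}$ for all $k$ in a deterministic set of lower density at least $1/2$.
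This covers periodic control, and it covers $\mu^{\mathrm{ro}}$ for every base period and every $h\ge2$.

\begin{theorem}\label{thm:gap}
Suppose that Assumption~\ref{as:rank} holds and $F\ne0$.
There is $c_0>0$ such that every precommitted policy $\mu$ satisfies
\begin{equation*}
J(\mu)\ge J^\star+c_0.
\end{equation*}
Consequently, for all sufficiently large $h$, the policy $\mu^h$ improves on all precommitted policies by at least $c_0/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

If $F=0$, never actuating is optimal, so this case must be excluded.
Finally, the state has Gaussian tails uniformly in the horizon, which implies mean-square stability.

\begin{theorem}\label{thm:stab}
Under the standing assumptions, there is $c>0$ such that, for all $h$ and $k$, the policy $\mu^h$ gives
\begin{equation*}
\E\exp(\|x_k\|^2/c)\le c,\qquad\E\exp(\|\hat x_k\|^2/c)\le c.
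\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\section{Illustrative Example}\label{sec:example}

Let $A=B=C=Q=\Omega_w=\theta=1$ and $R=\Omega_v=\Omega_{x_0}=2$.
All assumptions of \cite{no1} hold, and
\begin{gather*}
P=2,\quad F=-\tfrac12,\quad\Omega_k=\Sigma_k=1,\quad\Jl=3,\\
q(x,u)=(x+2u)^2+\Ind\{u\ne0\},\quad V_1(x)=\min\{x^2,1\}.
\end{gather*}
Here $\phi$ is the standard normal density, and
\begin{equation*}
1-U_1(z)=e^{-z^2/2}\int_{-1}^1(1-y^2)\cosh(yz)\phi(y)\,dy.
\end{equation*}
Since $1\le\cosh(yz)\le e^{z^2/2}$ for $|y|\le1$, it follows that
\begin{equation}\label{eq:ex}
b_0e^{-z^2/2}\le1-U_1(z)\le b_0,
\end{equation}
where $b_0\coloneqq2\phi(1)=0.4839\ldots$

By \eqref{eq:ex}, every step $k\ge1$ has expected excess cost at least $1-b_0$.
If $\delta_k$ is determined by $\Iset_{k-1}$, this cost is at least $1$: actuating costs at least $1$, and idling costs $\E[\hat x_k^2\mid\Iset_{k-1}]\ge1$.
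Lemma~\ref{lem:cost} thus gives, for every period,
\begin{equation*}
J(\mu^{\mathrm{per}})\ge4,\quad J(\mu^{\mathrm{ro}})\ge4-b_0/h,\quad J^\star\ge4-b_0.
\end{equation*}

For an upper bound on $J^\star$, apply $u_k=-\hat x_k/2$ if $|\hat x_k|>1$ and idle otherwise.
Then $z_k^2=\frac14\hat x_k^2+\frac34\hat x_k^2\Ind\{|\hat x_k|\le1\}$.
The same estimate of $\cosh$ yields
\begin{equation*}
\E\big[\hat x_k^2\Ind\{|\hat x_k|\le1\}\big]\le\int_{-1}^1y^2\phi(y)\,dy<0.2.
\end{equation*}
Hence $\E z_k^2\le\frac14\E z_{k-1}^2+0.4$ and $\limsup_k\E z_k^2\le8/15$.
By \eqref{eq:ex} and Jensen's inequality,
\begin{equation*}
J^\star\le4-b_0e^{-4/15}<3.63.
\end{equation*}
Thus $J(\mu^h)$ converges exponentially to a value between $3.51$ and $3.63$.
In contrast, $J(\mu^{\mathrm{ro}})>3.75$ for every $h\ge2$, and its lower bound rises to the periodic cost $4$ as $h$ grows.

\section{Conclusion}\label{sec:concl}

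We have shown that closed-loop rollout approaches the optimal cost of LQG control with an actuation price.
The error is $O(1/h)$ under the standing assumptions and exponentially small when $C$ has full column rank.
For fixed rational data, the computation is polynomial in $h$.
Whether the exponential rate persists without the rank condition remains open, as does a practical implementation in high dimensions.

\appendix

We begin with three auxiliary lemmas, and then prove the results of the main text.
For a given policy, write
\begin{equation*}
q_k\coloneqq(u_k-F\hat x_k)^\T\Lambda(u_k-F\hat x_k)+\theta\delta_k
\end{equation*}
and $E_N\coloneqq\frac1N\sum_{k<N}\E q_k$.
Then $q_k\ge q(\hat x_k,u_k)$, with equality under $\mu^h$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:cost}
If $J(\mu)<\infty$, then
\begin{gather}
\limsup_{N\to\infty}\frac1N\sum_{k<N}\E\|x_k\|^2\le c\,(1+J(\mu)),\label{eq:mom}\\
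\liminf_{N\to\infty}E_N\le J(\mu)-\Jl\le\limsup_{N\to\infty}E_N.\label{eq:cost}
\end{gather}
The bound \eqref{eq:mom} also holds for $\hat x_k$ and $z_k$.
Furthermore, for every Lipschitz function $f$,
\begin{equation}\label{eq:lim}
\E f(\hat x_{k+1})-\E\,\Sop f(z_k)\to0\quad(k\to\infty).
\end{equation}
\end{lemma}
\begin{proof}
Choose $H$ such that $A-HQ^{1/2}$ is Schur stable.
The state obeys this stable dynamics with input $HQ^{1/2}x_k+Bu_k+w_k$.
Its finite $\ell_2$ gain and $R\succ0$ give \eqref{eq:mom}.
The bound passes to $\hat x_k=\E[x_k\mid\Iset_k]$ and $z_k=\E[x_{k+1}\mid\Iset_k]$ by Jensen's inequality.

The Riccati equation gives
\begin{multline*}
x^\T Qx+u^\T Ru+(Ax+Bu)^\T P(Ax+Bu)\\
=x^\T Px+(u-Fx)^\T\Lambda(u-Fx).
\end{multline*}
Sum this along the trajectory, and use the independence of $x_k-\hat x_k$ from $\Iset_k$ together with $\Sigma_k\to\Sigma$.
The $N$-step average in \eqref{eq:J} then equals
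\begin{equation*}
\Jl+E_N-\tfrac1N\E[x_N^\T Px_N]+o(1).
\end{equation*}
The upper bound in \eqref{eq:cost} follows from $P\succeq0$.
By \eqref{eq:mom}, $\E\|x_N\|^2$ is bounded along a subsequence, which gives the lower bound.

Finally, couple $\omega_k$ and $\omega$ as $\Omega_k^{1/2}\xi$ and $\Omega^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$.
Since $\Omega_k^{1/2}\to\Omega^{1/2}$, this proves \eqref{eq:lim}.
\end{proof}

The next lemma uses Lemma~\ref{lem:lip}, whose proof is independent of it.

\begin{lemma}\label{lem:err}
For $j\le2h$, the error $e_j\coloneqq\sup_{\Zset}|\tilde U_j-U_j|$ satisfies $e_j\le c\,(h^22^{-h}+h\sigma)$.
\end{lemma}
\begin{proof}
Let $j<2h$.
By Lemma~\ref{lem:lip} and \eqref{eq:inv}, $|\tilde V_{j+1}-V_{j+1}|\le e_j$ on $\Xset$.
For $z\in\Zset$, we pass from $\tilde U_{j+1}(z)$ to $U_{j+1}(z)$ in five steps.
We undo the rounding, replace $\phi_D$ by $\phi$ using \eqref{eq:taylor}, replace $\tilde V_{j+1}$ by $V_{j+1}$, extend the integral to $\R^{n_x}$, and remove the covariance $\sigma^2I$.
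The five errors add up to
\begin{multline*}
e_{j+1}\le2^{-h}+(2h\theta+e_j)2^{-h}+e_j\\+2h\theta\,2^{-h}+M\sqrt{n_x}\,\sigma.
\end{multline*}
The claim follows from $e_0=0$ and $(1+2^{-h})^{2h}\le3$.
\end{proof}

The last auxiliary lemma concerns integration to high precision.
A related algorithm for volumes is given in \cite{lairez}.
We need polynomial dependence on the degree as well as on the precision, so we include a proof.
It follows the idea of analytic parametrization \cite{yomdin,bn}, and we claim no novelty for it.

A \emph{formula} means a prenex first-order formula over the reals whose polynomials have integer coefficients and are encoded densely.
We use the following published facts.
\begin{itemize}
\item With a bounded number of variables, the following take polynomial bit complexity: quantifier elimination, deciding sentences, listing the realizable sign conditions of a polynomial family, and computing greatest common divisors and resultants \cite[Chs.~8, 13, 14]{bpr}.
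\item A semialgebraic function of one variable has finitely many discontinuities. If a finite family of univariate polynomials is closed under differentiation, each sign condition on it defines the empty set, a point, or an open interval (Thom's lemma) \cite[Ch.~5]{bpr}.
\item If $\psi$ is holomorphic on a disc, omits the values $\pm2$, and has modulus at most $1$ at the center, then $|\psi|\le c_S$ on the concentric disc of half the radius, where $c_S$ is absolute (Schottky's theorem) \cite[Ch.~XII]{conway}.
\end{itemize}

\begin{lemma}\label{lem:int}
Fix integers $d$ and $t$.
Suppose that a formula in at most $t$ variables defines the graph of $f\colon[0,1]^d\to[-1,1]$.
Then $\int f$ can be computed within $2^{-m}$ in time polynomial in $m$ and the length of the formula.
\end{lemma}
\begin{proof}
We first construct a quadrature rule.
Let $\mathcal H$ be the class of functions $\psi\colon(0,1)\to[-1,1]$ that extend holomorphically to the strip $0<\operatorname{Re}\zeta<1$ and omit $\pm2$ there.
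Discard the two end intervals of length $2^{-m-3}$.
Split the rest into $O(m)$ dyadic intervals $I$, each at distance at least $4|I|$ from $\{0,1\}$.
Schottky's theorem and Cauchy's estimate give $|\psi^{(i)}|/i!\le c_S(2|I|)^{-i}$ on $I$.
Interpolation at $i$ equally spaced points of $I$ therefore has error at most $c_S2^{-i}$.
Integrating the interpolants with $i=m+O(1)$ yields, in polynomial time, rational nodes $t_l\in(0,1)$ and rational weights $\alpha_l$ such that
\begin{equation}\label{eq:quad}
\Big|\int_0^1\psi-\sum_l\alpha_l\psi(t_l)\Big|\le2^{-m-1},\qquad\forall\psi\in\mathcal H.
\end{equation}

We now use induction on $d$, for all $t$.
For $d=0$, the value of $f$ is found by bisection.
For $d\ge1$, write the argument as $(x,y)$ with $y\in[0,1]$.
Eliminate the quantifiers, and let $p(x,y,s)$ be the product of the nonzero polynomials in the result.
The graph of $f$ has empty interior, so $p$ vanishes on it.
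This remains true after we take the square-free part of $p$ and delete any factors $s\pm2$.
Then $p$ has positive degree in $s$, and
\begin{equation*}
\Gamma(x,y)\coloneqq p(x,y,2)\,p(x,y,-2)\Res_s(p,\partial_sp)
\end{equation*}
is a nonzero polynomial.
Call $x$ regular if $\Gamma(x,\cdot)\not\equiv0$.
Almost every $x$ is regular.

Let $\mathcal Y$ be the set of $(x,y)\in[0,1]^d$ such that $x$ is regular and $y$ is either a discontinuity of $f(x,\cdot)$ or the real part of a complex root of $\Gamma(x,\cdot)$.
Its fibers over $x$ are finite, and it has a formula of polynomial length in boundedly many variables.
Eliminate the quantifiers from this formula.
Add $y$ and $y-1$ to the resulting polynomials, and close the family under $\partial_y$.
For each realizable sign condition $\tau$ that includes $0<y<1$, let $I_\tau(x)$ be its fiber over $x$.
These polynomially many sets partition $(0,1)$, and each is empty, a point, or an open interval.

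Let $x$ be regular and let $I_\tau(x)$ be an open interval.
It does not meet the fiber of $\mathcal Y$, because that fiber is finite and membership in $\mathcal Y$ is determined by $\tau$.
Hence $\Gamma(x,\cdot)$ has no zero on the vertical complex strip over $I_\tau(x)$.
On this simply connected strip, the roots of $p(x,\zeta,\cdot)$ are pairwise distinct holomorphic functions of $\zeta$ that omit $\pm2$.
By continuity, $f(x,\cdot)$ agrees with one of them throughout $I_\tau(x)$.
After an affine change of variable, it thus belongs to $\mathcal H$.

Let $a_\tau(x)$ and $b_\tau(x)$ be the left endpoint and the length of $I_\tau(x)$.
Set
\begin{equation*}
f_{\tau,l}(x)\coloneqq b_\tau(x)\,f\big(x,a_\tau(x)+t_lb_\tau(x)\big),
\end{equation*}
with value zero if $I_\tau(x)$ is empty.
Since the lengths sum to one, \eqref{eq:quad} gives
\begin{equation*}
\Big|\int f-\sum_{\tau,l}\alpha_l\int f_{\tau,l}\Big|\le2^{-m-1}.
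\end{equation*}
Each $f_{\tau,l}$ maps $[0,1]^{d-1}$ to $[-1,1]$ and has a formula of polynomial length in boundedly many variables.
There are polynomially many terms, and the weights have polynomial bit length.
It therefore suffices to compute each $\int f_{\tau,l}$ to polynomially many bits, which the induction hypothesis allows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

We estimate the effect of a state perturbation in two ways.
The regulator contracts it at a price of $\theta$ per step.
The filter contracts it with no additional actuation, once one component is absorbed into the noise, as in asymptotic coupling \cite{hms}.

Choose a norm $\|\cdot\|_f$ and $\kappa_f<1$ with $\|K_fd\|_f\le\kappa_f\|d\|_f$ for all $d$.
We show by induction that every $U_j$ is $M_0$-Lipschitz for $\|\cdot\|_f$.
The constant $M_0$ and an integer $t\ge1$ are chosen at the end, and the constants $c_1,\dots,c_5$ do not depend on $j$, $t$, or $M_0$.

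Suppose that the claim holds for $U_0=0,\dots,U_j$.
The minima defining $V_1,\dots,V_{j+1}$ are attained, since the objectives are lower semicontinuous and coercive in $u$.
These functions are Borel, being infima of continuous functions of $x$.

\emph{Step 1: a coarse bound.}
If $u$ is optimal at $x$, use $u+Fd$ at $x+d$.
For $i\le j$, this gives
\begin{equation*}
V_{i+1}(x+d)-V_{i+1}(x)\le\theta+\sup_z\,[U_i(z+Kd)-U_i(z)].
\end{equation*}
Any bound on the increments of $V_i$ that is uniform in $x$ passes to $U_i=\Sop V_i$.
Iterate $t$ times, or until $U_0$ is reached.
For all $i\le j+1$, we obtain
\begin{equation}\label{eq:coarse}
\begin{split}
|V_i(x+d)-V_i(x)|&\le t\theta+M_0\|K^td\|_f\\&\le a(1+\|d\|),
\end{split}
\end{equation}
where $a\coloneqq1+t\theta+c_1\kappa^tM_0$.
The same bound holds for $U_i$.

\emph{Step 2: the minimizers.}
Let $u$ be a minimizer in \eqref{eq:vi} and put $\nu=u-Fx$.
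Comparison with the input $Fx$ gives $\nu^\T\Lambda\nu\le\theta+a(1+\|B\nu\|)$.
Since $a\ge1$,
\begin{equation}\label{eq:nu}
\|\nu\|\le c_2a.
\end{equation}

\emph{Step 3: keeping the input.}
Using the same $u$ at $x+e$ leaves the actuation price unchanged.
By \eqref{eq:nu},
\begin{multline*}
V_{j+1}(x+e)-V_{j+1}(x)\\\le c_3(a\|e\|+\|e\|^2)+M_0\|Ae\|_f.
\end{multline*}
Dividing the segment into $N$ equal parts and letting $N\to\infty$ removes the quadratic term.
Hence
\begin{equation}\label{eq:same}
|V_{j+1}(x+e)-V_{j+1}(x)|\le c_3a\|e\|+M_0\|Ae\|_f,
\end{equation}
and the same holds for $U_{j+1}$.

\emph{Step 4: shifting the noise.}
Let $e\in\im\Omega$, and write $e=\Omega^{1/2}b$ with $\|b\|\le c\|e\|$.
Differentiating the density of $\xi\sim\mathcal N(0,I)$ shows that the derivative of $U_{j+1}$ at $z$ in the direction $e$ equals
\begin{equation*}
\E\big[\big(V_{j+1}(z+\Omega^{1/2}\xi)-V_{j+1}(z)\big)\,b^\T\xi\big].
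\end{equation*}
We bound it by \eqref{eq:coarse}, uniformly in $z$, and obtain
\begin{equation}\label{eq:shift}
|U_{j+1}(z+e)-U_{j+1}(z)|\le c_4a\|e\|.
\end{equation}

\emph{Step 5: closing the induction.}
Split $d=GCd+(I-GC)d$.
Apply \eqref{eq:shift} to the first part, which lies in $\im G=\im\Omega$, and \eqref{eq:same} to the second.
Since $A(I-GC)=K_f$,
\begin{equation*}
|U_{j+1}(z+d)-U_{j+1}(z)|\le(c_5a+\kappa_fM_0)\|d\|_f.
\end{equation*}
Choose $t$ with $c_1c_5\kappa^t\le(1-\kappa_f)/2$, and then set $M_0=2c_5(1+t\theta)/(1-\kappa_f)$.
This gives $c_5a+\kappa_fM_0\le M_0$ and completes the induction.
The lemma now follows from \eqref{eq:nu} and \eqref{eq:same}.
\hfill\QED

\subsection{Proof of Lemma~\ref{lem:contr}}\label{app:contr}

We follow \cite{hm}.
Put $s=\|x\|+\|x'\|$, $b=\|B\|\nu_1+\E\|\omega\|$, and $s_0=4b/(1-\kappa)$.
Let $(X,X')$ be a maximal coupling of $\mathcal N(Kx+B\nu,\Omega)$ and $\mathcal N(Kx'+B\nu',\Omega)$.
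The left side of \eqref{eq:contr} is at most
\begin{equation}\label{eq:couple}
[f]_\beta\big(2\Prob(X\ne X')+\beta\kappa s+2\beta b\big).
\end{equation}

If $s\le s_0$, the two means are a bounded distance apart.
Since $\Omega\succ0$, we then have $\Prob(X\ne X')\le1-\alpha$ for a constant $\alpha>0$.
Set $\beta=\alpha/(2b)$.
The factor in parentheses in \eqref{eq:couple} is at most $2-\alpha+\beta\kappa s$ for $s\le s_0$, and at most $2+\beta s(1+\kappa)/2$ for $s>s_0$.
Thus \eqref{eq:contr} holds with
\begin{equation*}
\gamma_0=\max\Big\{1-\frac\alpha2,\ \kappa,\ \frac{2+\beta s_0(1+\kappa)/2}{2+\beta s_0}\Big\}<1.
\end{equation*}

Let $f_j=V_{j+1}-V_j$ and $j\ge1$.
Let $Fx+\nu$ attain $V_j(x)$, and let $Fx'+\nu'$ attain $V_{j+1}(x')$.
Then
\begin{align*}
f_j(x)&\le\Sop f_{j-1}(Kx+B\nu),\\
f_j(x')&\ge\Sop f_{j-1}(Kx'+B\nu').
\end{align*}
Lemma~\ref{lem:lip} allows us to apply \eqref{eq:contr}, so $[f_j]_\beta\le\gamma_0[f_{j-1}]_\beta$.
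Since $0\le f_0\le\theta$, the last claim follows.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

By \eqref{eq:filter},
\begin{multline*}
\hat x_k=\Big(K^k\hat x_0+\sum_{i<k}K^{k-1-i}\omega_i\Big)\\+\sum_{i<k}K^{k-1-i}B(u_i-F\hat x_i).
\end{multline*}
The first term is Gaussian and does not depend on $h$, and its mean and covariance are bounded in $k$.
By \eqref{eq:dev}, the second has norm at most $\|B\|\nu_1/(1-\kappa)$.
This proves the bound for $\hat x_k$.
The bound for $x_k$ follows by adding the independent Gaussian error $x_k-\hat x_k$, whose covariance is bounded.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $W_h\coloneqq(V_{2h}-V_h)/h$.
Then
\begin{equation}\label{eq:osc}
|W_h(x)-W_h(0)|\le c\,\varepsilon_h(1+\|x\|),
\end{equation}
with $\varepsilon_h=1/h$ by Lemma~\ref{lem:lip}.
Under Assumption~\ref{as:rank}, Lemma~\ref{lem:contr} allows $\varepsilon_h=\gamma_0^h$.
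We compare both $J^\star$ and $J(\mu^h)$ with $\Jl+W_h(0)$.

\emph{Lower bound.}
In the infimum defining $J^\star$, it suffices to consider policies with $J(\mu)\le\Jl+\theta$.
By \eqref{eq:vi}, $q_k+U_j(z_k)\ge V_{j+1}(\hat x_k)$ for all $j$.
Averaging over $j=h,\dots,2h-1$ gives
\begin{equation*}
q_k+\Sop\bar V(z_k)\ge\bar V(\hat x_k)+W_h(\hat x_k),
\end{equation*}
where $\bar V\coloneqq\frac1h\sum_{j=h}^{2h-1}V_j$ is bounded and Lipschitz.
Take expectations and average over $k<N$.
By \eqref{eq:lim}, the terms in $\bar V$ telescope up to $o(1)$.
Using \eqref{eq:mom}, \eqref{eq:cost}, and \eqref{eq:osc}, we obtain
\begin{equation}\label{eq:lower}
J^\star\ge\Jl+W_h(0)-c\,\varepsilon_h.
\end{equation}

\emph{Upper bound.}
Consider $\mu^h$, whose cost is finite by \eqref{eq:dev} and Theorem~\ref{thm:stab}.
Define
\begin{equation}\label{eq:Delta}
\Delta_j(x,u)\coloneqq q(x,u)+U_j(Ax+Bu)-V_{j+1}(x)\ge0,
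\end{equation}
and let $j$ be the index used at time $k$.

Suppose that $\check x_k\in\Xset$, and let $u^\circ$ be the minimizer selected in step (ii).
By Lemma~\ref{lem:lip} and \eqref{eq:inv}, $\Delta_j(\check x_k,u^\circ)\le2e_j$.
Passing to $(\hat x_k,u_k)$ moves each argument by at most $c2^{-h}$ and does not turn a zero input into a nonzero one.
The functions $U_j$ and $V_{j+1}$ are $M$-Lipschitz, and the argument of the quadratic form in $q$ stays bounded by $\nu_1$.
Hence $\Delta_j(\hat x_k,u_k)\le2e_j+c2^{-h}$.

If $\check x_k\notin\Xset$, then $u_k=F\hat x_k$ and $\Delta_j(\hat x_k,u_k)\le2h\theta$.
This event implies $\|\hat x_k\|>\sqrt h$, so Theorem~\ref{thm:stab} bounds its probability by $ce^{-h/c}$.
Together with Lemma~\ref{lem:err}, the two cases give
\begin{equation*}
\E\Delta_j(\hat x_k,u_k)\le\eta_h\coloneqq c\,(h^22^{-h}+h\sigma+he^{-h/c}).
\end{equation*}

Sum \eqref{eq:Delta} over one block, in which $j$ decreases from $2h-1$ to $h$.
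By \eqref{eq:lim}, as $\ell\to\infty$,
\begin{multline*}
\sum_{s=0}^{h-1}\E q_{\ell h+s}\le\E V_{2h}(\hat x_{\ell h})-\E V_h(\hat x_{(\ell+1)h})\\+h\eta_h+o(1).
\end{multline*}
Substitute $V_{2h}=V_h+hW_h$ and average over the blocks.
The terms in $V_h$ telescope, and an incomplete block is negligible because $q_k$ is bounded.
By \eqref{eq:cost}, \eqref{eq:osc}, and Theorem~\ref{thm:stab},
\begin{equation}\label{eq:upper}
J(\mu^h)\le\Jl+W_h(0)+c\,\varepsilon_h+\eta_h.
\end{equation}

Subtracting \eqref{eq:lower} gives $J(\mu^h)-J^\star\le c\varepsilon_h+\eta_h$.
This is $O(1/h)$ because $\sigma\le h^{-2}$.
Under Assumption~\ref{as:rank}, we have $\sigma=0$ and $\varepsilon_h=\gamma_0^h$, so it is at most $c\gamma^h$ for some $\gamma<1$.

\emph{Convergence of the rate.}
Let Assumption~\ref{as:rank} hold, and fix a residue class of $k$ modulo $h$.
On this class, $\delta_k=f(\hat x_k)$ for a single indicator function $f$.
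Let $\Pi$ be the $h$-step closed-loop kernel from this phase, with noise $\mathcal N(0,\Omega)$.
By \eqref{eq:dev} and \eqref{eq:contr}, $[\Pi^if]_\beta\le\gamma_0^{ih}$.
Since $\Omega\succ0$, the law $\mathcal N(0,\Omega_k)$ converges to $\mathcal N(0,\Omega)$ in total variation.
With Theorem~\ref{thm:stab}, this gives, for each fixed $i$ and along the class,
\begin{equation*}
\limsup_{k\to\infty}|\E\delta_{k+ih}-\Pi^if(0)|\le c\gamma_0^{ih}.
\end{equation*}
As $i$ is arbitrary, $\E\delta_k$ is a Cauchy sequence along each class.
Hence its time average converges.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}

The matrices $P$ and $\tilde\Sigma$ are the unique positive-semidefinite solutions of Riccati equations with rational data.
Thus the entries of $F$, $\Lambda$, and $\Omega$ are fixed algebraic numbers.
In a formula, each can be represented by one variable, constrained by its minimal polynomial and an isolating interval.

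Suppose that $\tilde U_j$ has degree at most $2D$ and coefficients of bit length $h^{O(1)}$.
By \eqref{eq:avi}, the graph of $\tilde V_{j+1}$ has a formula of length $h^{O(1)}$ whose number of variables depends only on $n_x$ and $n_u$.
By Lemma~\ref{lem:err}, $|\tilde V_{j+1}|\le ch$ on $\Xset$.
After extension by zero and rescaling, Lemma~\ref{lem:int} computes the moments
\begin{equation*}
\int_\Xset\tilde V_{j+1}(x)\,x^\alpha\,dx,\qquad|\alpha|\le2D,
\end{equation*}
to any polynomial number of bits in time $h^{O(1)}$.

The coefficients of \eqref{eq:poly} are linear combinations of these moments, with the coefficients of $\phi_D(x-z)$ as weights.
There are $h^{O(1)}$ moments and weights, all of modulus at most $2^{h^{O(1)}}$, and the weights are computable to polynomially many bits in polynomial time.
A working precision of $h^{O(1)}$ bits therefore gives error at most $2^{-h}$ on $\Zset$.
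This precision and these magnitude bounds do not depend on $j$, so the bit length does not grow over the $2h$ iterations.
This proves the claim for step (i).

For step (ii), the point $\check x_k\in\Xset$ has $O(h)$ bits.
The set of minimizers in \eqref{eq:avi} is nonempty and compact.
Its lexicographically smallest element thus exists, and it has a formula of length $h^{O(1)}$ in boundedly many variables.
Its truncation is found by bisection, which decides $O(h)$ such sentences.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We first derive the optimality equation.
By Lemmas~\ref{lem:lip} and \ref{lem:contr}, $V_j-V_j(0)$ converges locally uniformly to an $M$-Lipschitz function $V$.
Likewise, $U_j-V_j(0)$ converges locally uniformly to $U\coloneqq\Sop V$.
We have $\Delta_j\ge0$ and $\min_{u\in\Uset(x)}\Delta_j(x,u)=0$.
It follows that $V_{j+1}(0)-V_j(0)$ has a limit $\rho$, and that
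\begin{equation}\label{eq:acoe}
V(x)+\rho=\inf_u\,[q(x,u)+U(Ax+Bu)].
\end{equation}
Since $W_h(0)\to\rho$, the bounds \eqref{eq:lower} and \eqref{eq:upper} give $J^\star=\Jl+\rho$.

Define the losses from idling and from actuating by
\begin{align*}
d_0(x)&\coloneqq q(x,0)+U(Ax)-V(x)-\rho,\\
d_1(x)&\coloneqq\theta+\min_\nu\,[\nu^\T\Lambda\nu+U(Kx+B\nu)]-V(x)-\rho.
\end{align*}
Both are continuous, and both are nonnegative by \eqref{eq:acoe}.
Every policy satisfies
\begin{equation}\label{eq:loss}
q_k+U(z_k)-V(\hat x_k)\ge\rho+d_{\delta_k}(\hat x_k).
\end{equation}

Neither loss vanishes identically.
Taking $u=Fx$ in \eqref{eq:acoe} gives
\begin{equation*}
d_0(x)\ge(Fx)^\T\Lambda Fx-\theta-M\|BFx\|,
\end{equation*}
which is positive for some $x$ because $F\ne0$.
If $d_1\equiv0$, the smallest Lipschitz constant of $V$ is at most $\kappa$ times that of $U$, and hence at most $\kappa$ times itself.
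Then $V$ is constant and $\rho=\theta$, which gives the contradiction $d_0(0)=-\theta$.

Since $\Omega\succ0$, the continuous function
\begin{equation*}
\psi(z)\coloneqq\min_{i\in\{0,1\}}\Sop(\min\{d_i,1\})(z)
\end{equation*}
is therefore positive everywhere.
If $\delta_k$ is determined by $\Iset_{k-1}$, then $\omega_{k-1}$ is independent of $(\delta_k,z_{k-1})$.
By the convergence of its law in total variation,
\begin{equation}\label{eq:commit}
\E\,d_{\delta_k}(\hat x_k)\ge\E\psi(z_{k-1})-o(1).
\end{equation}

Let $\mu$ be precommitted with $J(\mu)\le J^\star+1$.
By \eqref{eq:mom} and Markov's inequality, there is a radius $r_0$, independent of $\mu$, such that
\begin{equation*}
\limsup_{N\to\infty}\frac1N\sum_{k<N}\Prob(\|z_k\|>r_0)\le\frac14.
\end{equation*}
Put $\psi_0\coloneqq\min_{\|z\|\le r_0}\psi(z)\in(0,1]$.
Since \eqref{eq:commit} holds on a set of lower density at least $1/2$, the time average of $\E\,d_{\delta_k}(\hat x_k)$ has lower limit at least $\psi_0/4$.

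Now take expectations in \eqref{eq:loss} and average over $k<N$.
The terms in $U$ and $V$ contribute $o(1)$, by \eqref{eq:lim} and because \eqref{eq:mom} gives $\E|V(\hat x_N)|=O(\sqrt N)$.
Thus $\liminf_NE_N\ge\rho+\psi_0/4$, and \eqref{eq:cost} yields $J(\mu)\ge J^\star+c_0$ with $c_0\coloneqq\psi_0/4$.
The same bound is immediate if $J(\mu)>J^\star+1$.
The final assertion follows from Theorem~\ref{thm:main}(ii).
\hfill\QED

\end{document}
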